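# The price of a variable ordering in nested ridge and Lasso regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an ordering of $p$ predictors, Stokell and Shah fit a penalised regression to its initial segments and choose among the fits, at a price logarithmic in their number. We ask whether nesting makes this price avoidable, as it does for least squares. For ridge regression it does not. The price can be of order $\sigma^2\log p$ with one tuning parameter, standardised columns and a perfectly correct ordering, so the cost-free aggregation of ordered smoothers fails without commutativity. The price is nevertheless controlled by a quantity unrelated to the number of fits. For every design and ordering, an average of two fits matches each nested ridge regression up to the logarithm of that regression's fitted penalty. When the ordering is uniformly random, the same estimator pays at most $\log\log p$ plus the logarithm of the oracle risk. Both bounds are minimax optimal up to constants, and the estimator needs no sample splitting. The logarithm of the fitted penalty is also the price for the nested Lasso when a validation response is available.

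## 1 Introduction

Suppose we observe a response $Y\in\mathbb R^n$ and a matrix $X\in\mathbb R^{n\times p}$ whose columns have been ranked by presumed importance. Write $S_k$ for the first $k$ variables. Stokell and Shah (2021) propose to regress $Y$ on a sequence of such sets and let the data decide where to cut the list. With ridge regression the candidates are

$$\hat\beta^{k,\lambda}=\operatorname*{arg\,min}_{b:\ \operatorname{supp}(b)\subseteq S_k}\big\{\|Y-Xb\|^2+\lambda\|b\|^2\big\},\tag{1}$$

where $\lambda$ runs over a grid $\Lambda$ of $L$ positive values. They show that all $p$ cuts can be computed for the cost of one. They also bound the price of choosing a cut on test data by the logarithm of the number of candidates. That bound holds for arbitrary estimators and makes no use of the nesting.

There is good reason to expect nesting to help. The fitted values in (1) are $H_{k,\lambda}Y$, where

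$$H_{k,\lambda}=I-\lambda(X_{S_k}X_{S_k}^T+\lambda I)^{-1},\qquad 0\preceq H_{1,\lambda}\preceq\dots\preceq H_{p,\lambda}\preceq I.\tag{2}$$

Kneip (1994) showed that the price of selecting from an ordered family of *commuting* smoothers does not depend on its size. With noise variance $\sigma^2$, Chernousova, Golubev and Krymova (2013) reduced the price to a logarithm of the oracle risk by aggregating, and Bellec and Yang (2020) reduced it to $O(\sigma^2)$. These results cover nested least squares, and the ridge path on a fixed set of variables.

The matrices in (2) are ordered but generally do not commute. The best guarantee we know for them treats the candidates as $p$ unrelated ridge paths and gives $O(\sigma^2\log p)$ (Bellec and Yang, 2020, Theorem 4.1). Logarithmic prices are optimal for unstructured families (Tsybakov, 2003; Bellec, 2018), but those lower bounds do not concern nested fits.

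In this paper we determine the price. With $R$ the risk and $P=\mathbb E\,\lambda\|\hat\beta^{k,\lambda}\|^2$ the mean penalty of the fit to be matched, the minimax excess risk has the following order.

| Ordering | Excess risk, in units of $\sigma^2$ |
|---|---|
| arbitrary | $\min\{n,\ \log p,\ \log L+\log(1+P/\sigma^2)\}$ |
| uniformly random | $\min\{n,\ \log p,\ \log\log p+\log(1+R/\sigma^2)\}$ |

Section 2 describes one estimator that attains all the logarithmic bounds. Section 3 states the upper and lower bounds, together with counterparts for the Lasso. Section 4 discusses what remains open, and the proofs are in the Appendix.

## 2 Methodology

Throughout, $X$ is fixed and $Y=\mu+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$, $\sigma$ is known and $\mu\in\mathbb R^n$ is arbitrary. The ordering is independent of the noise. The letters $c$ and $C$ denote positive absolute constants that may change between appearances.

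### 2.1 Choosing among nested fits

Suppose each of finitely many fits $\hat\mu_a$ comes with an error estimate $U_a$ and a charge $w_a$. We make two passes through the list and average the results:

$$\hat a\in\operatorname*{arg\,min}_a\{U_a+w_a\},\qquad \tilde a\in\operatorname*{arg\,min}_a\{U_a+w_a-\tfrac14\|\hat\mu_a-\hat\mu_{\hat a}\|^2\},\qquad \hat\mu=\tfrac12(\hat\mu_{\hat a}+\hat\mu_{\tilde a}).\tag{3}$$

This is a variant of the two-step rules of Audibert (2008), Dai, Rigollet and Zhang (2012) and Kanade, Rebeschini and Vaškevičius (2022). The charges play the role of the code lengths in Leung and Barron (2006). What is new is how they are chosen.

### 2.2 Ridge regression

Take $a=(k,\lambda)$, $\hat\mu_a=H_aY$ and Mallows' criterion $U_a=\|Y-H_aY\|^2+2\sigma^2\operatorname{tr}H_a$. For $k<p$, write $k=2^ij$ with $j$ odd and put $q(k)=(i+1)j$. Put $q(p)=1$. Then $q(k)\le k$ and $\sum_kq(k)^{-2}<4$, and $q$ is small on coarse geometric grids. We charge

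$$w_{k,\lambda}=\gamma\sigma^2\log\min\Big\{q(k),\ L\big(1+\lambda\|\hat\beta^{k,\lambda}\|^2/\sigma^2\big)\Big\},\tag{4}$$

where $\gamma$ is a fixed, sufficiently large absolute constant.

Since $\lambda\|\hat\beta^{k,\lambda}\|^2=Y^TH_{k,\lambda}(I-H_{k,\lambda})Y$, the rank-one updates of Stokell and Shah supply every ingredient of (3). The total cost remains $O(Ln^2p)$.

### 2.3 Lasso regression

Now let $\hat\beta^{k,\lambda}$ minimise $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$ over $b$ supported in $S_k$. The fit $\hat\mu_{k,\lambda}=X\hat\beta^{k,\lambda}$ and the norm $\|\hat\beta^{k,\lambda}\|_1$ are unique.

Here we assume that an independent copy $Y'$ of $Y$ is available, and take $U_a=\|Y'-\hat\mu_a\|^2$. Such a pair can be made from one response by adding and subtracting Gaussian noise, which doubles the variance. With $N_\lambda$ the number of distinct vectors among $\hat\mu_{1,\lambda},\dots,\hat\mu_{p,\lambda}$, we charge

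$$w_{k,\lambda}=\gamma\sigma^2\log\Big(L\min\big\{N_\lambda,\ 1+\lambda\|\hat\beta^{k,\lambda}\|_1/\sigma^2\big\}\Big).\tag{5}$$

## 3 Theory

### 3.1 Ridge regression with an arbitrary ordering

For a given ordering, let

$$R_{k,\lambda}=\mathbb E\|X\hat\beta^{k,\lambda}-\mu\|^2,\qquad P_{k,\lambda}=\mathbb E\,\lambda\|\hat\beta^{k,\lambda}\|^2 .$$

**Theorem 1.** *For every design, ordering, grid and mean, the estimator defined by (3) and (4) satisfies*

$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{k,\lambda}\Big[R_{k,\lambda}+\gamma\sigma^2\log\min\big\{q(k),\ L(1+P_{k,\lambda}/\sigma^2)\big\}\Big]+C\sigma^2 .$$

We always have $P_{k,\lambda}\le(\|\mu\|^2+n\sigma^2)/4$. Hence when $\|\mu\|^2=O(n\sigma^2)$ the price is $O(\sigma^2\log(2Ln))$, however many variables there are. If $\mu=X\beta$ with $\beta$ supported in $S_k$, then

$$P_{k,\lambda}\le\lambda\|\beta\|^2+\sigma^2\operatorname{tr}H_{k,\lambda},\tag{6}$$

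because $\|\mathbb E\hat\beta^{k,\lambda}\|\le\|\beta\|$. For $L=1$ and $\lambda\downarrow0$ the penalty vanishes, and we recover the constant price of nested least squares. Since $q(p)=1$, no ordering can make $\hat\mu$ worse than the best full ridge fit by more than $C\sigma^2$.

The proof of the bound involving $P$ uses only the order relations in (2). It applies to any $L$ finite chains of symmetric smoothers between $0$ and $I$, with $Y^TH(I-H)Y$ as the penalty.

To see that the bound cannot be improved, define for $B\ge1$

$$\Delta(n,p,L,B)=\sup_{X,\Lambda}\ \inf_{\tilde\mu}\ \sup_{(\mu,k,\lambda):\,P_{k,\lambda}\le B\sigma^2}\big\{\mathbb E\|\tilde\mu-\mu\|^2-R_{k,\lambda}\big\}.$$

The infimum is over all estimators, whether or not they are built from the nested fits.

**Theorem 2.** *(a) With $\psi=\min\{n,\log p,\log(LB)\}$,*

$$c\psi-C\le\Delta(n,p,L,B)/\sigma^2\le C(1+\psi).$$

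*(b) Let $p\ge e^7$ and $n\ge16\log p+2$. There are a design with columns of equal norm, a single $\lambda$, and vectors $\beta^1,\dots,\beta^p$ with $\operatorname{supp}(\beta^k)=S_k$, such that $R_{k,\lambda}\le3\sigma^2$ when $\mu=X\beta^k$, while every estimator has risk at least $\sigma^2(\log p)/32$ at one of these means.*

In (b) the linear model holds and every signal variable precedes every null variable. Even so, up to constants, the nested fits are as hard to compete with as $p$ unrelated estimators. The commutativity assumption of Kneip and of Bellec and Yang therefore cannot be dropped, even if one accepts a constant factor in front of the oracle risk.

### 3.2 Ridge regression with a random ordering

The example in Theorem 2(b) relies on columns arriving in a particular sequence. Suppose now that the ordering is uniformly random, with $X$ and $\mu$ still arbitrary. This is the neutral ordering in the experiments of Stokell and Shah. It also covers choosing the number of independent, identically distributed random features.

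The risks $R_{k,\lambda}$ are now random through the ordering. Write $\bar R_{k,\lambda}$ for their means, $V_{k,\lambda}=\operatorname{tr}H_{k,\lambda}^2$, and $\mathcal F_b=\sigma(S_b,\dots,S_p)$. Our main tool says that deleting a few variables at random cannot help much.

**Proposition 1.** *For $1\le k\le b\le p$,*

$$\mathbb E(R_{k,\lambda}\mid\mathcal F_b)\ge\Big\{1-(V_{b,\lambda}+2)\frac{b-k}{k}\Big\}R_{b,\lambda},\qquad \mathbb E(V_{k,\lambda}\mid\mathcal F_b)\ge\Big\{1-2\,\frac{b-k}{k}\Big\}V_{b,\lambda}.$$

Stokell and Shah use geometrically spaced subset sizes and ask how many to take. Since $V_{b,\lambda}\le V_{p,\lambda}$, Proposition 1 gives a sufficient number, computable from the design, for neutral orderings. For $0<\eta<1$, a grid with ratio $1+\eta/(V_{p,\lambda}+2)$ increases $\min_k\bar R_{k,\lambda}$ by a factor of at most $1/(1-\eta)$. The charge $\log q(k)$ lets the estimator find a suitable resolution by itself.

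**Theorem 3.** *For a uniformly random ordering, the estimator of Theorem 1 satisfies*

$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{k,\lambda}\Big[\bar R_{k,\lambda}+C\sigma^2\log\big\{(2+\log k)(1+\bar R_{k,\lambda}/\sigma^2)\big\}\Big].$$

Neither $L$ nor the penalty appears here. Both remaining terms are necessary. Define $\Delta_{\rm rand}(n,p,r)$ in the same way as $\Delta$, but with a uniformly random ordering, any finite grid, $\bar R_{k,\lambda}$ in place of $R_{k,\lambda}$, and the constraint $\bar R_{k,\lambda}\le r\sigma^2$ in place of the constraint on $P_{k,\lambda}$.

**Theorem 4.** *Let $p\ge3$, $3\le r\le n$ and $\phi=\min\{n,\log p,\log(r\log p)\}$. Then*

$$c\phi-C\le\Delta_{\rm rand}(n,p,r)/\sigma^2\le C(1+\phi).$$

*The lower bound holds already for a single value of $\lambda$.*

Thus when the oracle risk is at most $3\sigma^2$ and $n\gtrsim\log p$, the price has exact order $\sigma^2\log p$ for the worst ordering and $\sigma^2\log\log p$ for a random one.

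### 3.3 The Lasso

For the Lasso we can also treat the size-biased orderings that Stokell and Shah use to model helpful and harmful prior information. These draw the variables without replacement with probabilities proportional to $\rho_1,\dots,\rho_p>0$, where $\sum_j\rho_j=1$.

**Theorem 5.** *Let $\hat\mu$ be defined by (3) and (5).*

*(a) Conditionally on $Y$ and the ordering,*

$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{k,\lambda}\big\{\|\hat\mu_{k,\lambda}-\mu\|^2+w_{k,\lambda}\big\}+C\sigma^2 .$$

*(b) For all large $p$ and $n=\lceil16\log p\rceil+1$, there are a design, a single $\lambda$ and means $\mu_1,\dots,\mu_p$ with the following properties. At $\mu_k$, the Lasso on $S_k$ has risk at most $6\sigma^2$ and $\mathbb E\,\lambda\|\hat\beta^{k,\lambda}\|_1\le p^4\sigma^2$. Every estimator based on $(Y,Y')$ has risk at least $\sigma^2(\log p)/32$ at some $\mu_k$.*

*(c) Fix $Y$ and $\lambda$, and suppose the Lasso solution on every subset of variables is unique and has at most $s$ nonzero entries. For a size-biased ordering,*

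$$\mathbb EN_\lambda\le2+s\log(1+1/\min_j\rho_j).$$

By (a) and (b), the logarithm of the fitted penalty is again the right price. The hypothesis of (c) holds with $s=n$ for columns in general position (Tibshirani, 2013). If $\min_j\rho_j\ge p^{-C}$, the expected price is then $O(\sigma^2\log(2Ls\log p))$, even against the best realised fit.

Part (c) also bounds the number of refits needed at each $\lambda$ when unchanged solutions are skipped, as in Stokell and Shah's algorithm. Its proof is a weighted form of the backwards analysis of Seidel (1991).

## 4 Discussion

The number of subsets can greatly overstate the cost of consulting an ordering. For ridge regression one may try every subset, on any design, and pay only for the size of the fitted penalty and of the grid $\Lambda$.

Our results concern fixed-design prediction with Gaussian noise of known variance, whereas the bound of Stokell and Shah is for random test designs. The constant $\gamma$ produced by our proof is too large for practical use, and we have not calibrated it numerically.

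In Theorem 3 the oracle chooses $(k,\lambda)$ before seeing the ordering. We do not know whether the same bound holds against $\mathbb E\min_{k,\lambda}R_{k,\lambda}$, or whether it extends to size-biased orderings. We also do not know whether Theorem 5(a) has a version without a second response.

## Appendix

By rescaling, we take $\sigma=1$ throughout.

### A Proof of Theorem 1

Fix a comparison index $*$. Put $\ell_a=\|\hat\mu_a-\mu\|^2$ and

$$\xi_a=\ell_a-\ell_*-(U_a-U_*),\qquad Z_a=\xi_a-\tfrac1{12}\|\hat\mu_a-\hat\mu_*\|^2 .$$

Let $u=\hat\mu_{\hat a}-\hat\mu_*$ and $v=\hat\mu_{\tilde a}-\hat\mu_*$. The two minimisations in (3) give

$$\ell_{\hat a}-\ell_*\le\xi_{\hat a}+w_*-w_{\hat a},\qquad \ell_{\tilde a}-\ell_*\le\xi_{\tilde a}+w_*-w_{\tilde a}+\tfrac14\|u-v\|^2-\tfrac14\|u\|^2 .$$

Also $\|\hat\mu-\mu\|^2=\frac12(\ell_{\hat a}+\ell_{\tilde a})-\frac14\|u-v\|^2$ and $\|u\|^2+\|v\|^2\le3(\|u\|^2+\|u-v\|^2)$. Hence

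$$\|\hat\mu-\mu\|^2\le\ell_*+w_*+\max_a(Z_a-w_a).\tag{7}$$

For ridge regression $Z_a=Z(H_a-H_*)$, where

$$Z(D)=2\varepsilon^TDY-2\operatorname{tr}D-\tfrac1{12}\|DY\|^2 .$$

Write $\hat P(H)=Y^TH(I-H)Y$ and $P(H)=\mathbb E\hat P(H)$. The next lemma takes the place of commutativity.

**Lemma 1.** *If $0\preceq G\preceq H\preceq I$ and $D=H-G$, then*

$$\sqrt{Y^TDY}\le\sqrt{\hat P(G)}+\sqrt{\hat P(H)}+\|DY\|,\tag{8}$$

$$\sqrt{\hat P(G)}\le\sqrt{\hat P(H)}+\sqrt{Y^TDY}.\tag{9}$$

*Proof.* Since $D\preceq I-G$, we have $\|D^{1/2}GY\|^2\le Y^TG(I-G)GY\le\hat P(G)$. Since $D\preceq H$, likewise $\|D^{1/2}(I-H)Y\|^2\le\hat P(H)$. Applying $D^{1/2}$ to $Y=GY+(I-H)Y+DY$ gives (8).

For (9), expand $\hat P(G)=Y^T(I-G)Y-\|(I-G)Y\|^2$ using $I-G=(I-H)+D$:

$$\hat P(G)=\hat P(H)+Y^TDY-2Y^TD(I-H)Y-\|DY\|^2 .$$

The cross term is at most $2\{Y^TDY\cdot\hat P(H)\}^{1/2}$ by Cauchy–Schwarz. ∎

We also use a standard Gaussian bound. If $Q=\varepsilon^TW\varepsilon+2g^T\varepsilon+\text{const}$ with $W$ symmetric, and $\eta>0$ satisfies $4\eta\|W\|_{\rm op}\le1$, then

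$$\log\mathbb Ee^{\eta Q}\le\eta\,\mathbb EQ+2\eta^2\|W\|_F^2+4\eta^2\|g\|^2 .\tag{10}$$

This follows by diagonalising $W$ and using $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$.

**Lemma 2.** *Let $\mathcal H$ be a finite set of symmetric matrices between $0$ and $I$, totally ordered by $\preceq$, and let $0\preceq H_*\preceq I$. With $\eta=10^{-3}$ and $\gamma_0=6/\eta$,*

$$\mathbb E\exp\Big[\frac\eta3\max_{H\in\mathcal H}\big\{Z(H-H_*)-\gamma_0\log(1+\hat P(H))\big\}\Big]\le C .$$

*Proof.* The function $t(H)=\mathbb E\,Y^THY$ is nondecreasing along $\mathcal H$. Partition $\mathcal H$ into cells according to the value of $\lfloor t(H)\rfloor$.

*Step 1: one cell.* Let $G$ and $G+F$ be the least and greatest elements of a cell, so that $\mu^TF\mu+\operatorname{tr}F<1$. Put $T=Y^TFY$, $D=G-H_*$ and

$$d^2=\|D\mu\|^2+\|D\|_F^2=\mathbb E\|DY\|^2,\qquad s(G)=1+d^2+P(G).$$

Each member of the cell is $H=G+E$ with $0\preceq E\preceq F$. Positivity of $E$ gives

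$$2\varepsilon^TEY\le\varepsilon^TE\varepsilon+Y^TEY\le\varepsilon^TF\varepsilon+T .$$

Since $E^2\preceq E$, we have $\|(D+E)Y\|^2\ge\frac12\|DY\|^2-T$. By (9), $1+\hat P(G)\le2(1+T)(1+\hat P(H))$. Finally, $\gamma_0\log(2+2T)\le T+C$. So the maximum over the cell of the expression in braces is at most

$$Q_1+Q_2-\gamma_0\log(1+\hat P(G))+C,$$

where $Q_1=2\varepsilon^TDY-2\operatorname{tr}D-\frac1{24}\|DY\|^2$ and $Q_2=\varepsilon^TF\varepsilon+3T$. We apply (10) three times.

- For $Q_1$ we have $W=2D-D^2/24$, $g=(I-D/24)D\mu$ and $\|D\|_{\rm op}\le1$. Thus $\log\mathbb Ee^{\eta Q_1}\le-\eta d^2/24+18\eta^2d^2\le-\eta d^2/48$.
- For $Q_2$ we have $W=4F$, $g=3F\mu$, $\mathbb EQ_2\le4$ and $\|F\|_F,\|F\mu\|\le1$. Thus $\mathbb Ee^{\eta Q_2}\le C$.
- Since $0\preceq G(I-G)\preceq I/4$, applying (10) to $-\hat P(G)$ with parameter $\frac12$ gives $\mathbb Ee^{-\hat P(G)/2}\le e^{-P(G)/4}$. Thus $\mathbb P\{\hat P(G)\le P(G)/4\}\le e^{-P(G)/8}$, and $\mathbb E(1+\hat P(G))^{-6}\le C(1+P(G))^{-6}$.

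By Hölder's inequality, the exponential moment for this cell is at most

$$Ce^{-\eta d^2/144}(1+P(G))^{-2}\le C\,s(G)^{-2}.$$

*Step 2: counting cells.* Let $G$ and $G'$ be the least elements of two cells. Squaring (8) and taking expectations gives

$$|t(G)-t(G')|\le3\big\{P(G)+P(G')+\mathbb E\|(G-G')Y\|^2\big\}\le6\{s(G)+s(G')-2\}.\tag{11}$$

For $x\ge1$, the values $t(G)$ with $s(G)\le x$ therefore lie in an interval of length $12(x-1)$. They have distinct integer parts, so there are at most $12x$ of them. The $i$th smallest value of $s$ is thus at least $i/12$, and $\sum_Gs(G)^{-2}\le C$. Bounding the maximum of the exponentials by their sum over cells completes the proof. ∎

Take $\gamma\ge\gamma_0$. Applying Lemma 2 to each of the $L$ chains (2) and summing gives

$$\mathbb E\Big[\max_{k,\lambda}\big\{Z_{k,\lambda}-\gamma\log\big(L(1+\hat P(H_{k,\lambda}))\big)\big\}\Big]_+\le C.\tag{12}$$

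For the other branch of (4) we use Lemma 5.6 of Bellec and Yang (2020). It states that there are absolute constants $C_2,C_3$ with the following property. For any commuting, totally ordered family of symmetric matrices $H$ between $0$ and $I$, any fixed $A$ with $\|A\|_{\rm op}\le1$, and any $x\ge1$,

$$\mathbb P\Big[\sup_H\big\{2\varepsilon^T(H-A)Y-2\operatorname{tr}(H-A)-\tfrac12\|(H-A)Y\|^2\big\}>C_2x\Big]\le C_3e^{-x}.$$

For fixed $k$, apply this to $\{H_{k,\lambda}/6:\lambda\in\Lambda\}$ with $A=H_*/6$. The expression in braces becomes $Z_{k,\lambda}/6$. Replace $x$ by $x+2\log q(k)$ and sum over $k$. For $\gamma\ge12C_2$, integrating the tail gives

$$\mathbb E\Big[\max_{k,\lambda}\{Z_{k,\lambda}-\gamma\log q(k)\}\Big]_+\le C.\tag{13}$$

The maximum in (7) is the larger of the maxima in (12) and (13). Taking expectations in (7), and bounding $\mathbb Ew_*$ by Jensen's inequality, proves the theorem. ∎

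### B Proof of Theorem 2

All our lower bounds steer the nested fits through the points of a standard packing.

**Lemma 3.** *Let $M\ge e^7$ be an integer, $n_0=\lceil16\log M\rceil$ and $h^2=\frac12\log M$. There are $f_1,\dots,f_M\in\mathbb R^{n_0}$ of norm $h$ with pairwise distances at least $h$. Let $\mu_k$ consist of $f_k$ and possibly further coordinates, the latter lying within distance $1$ of a fixed vector. Then every estimator based on one or two independent $N(\mu_k,I)$ observations has risk, averaged over $k$, at least $(\log M)/32$.*

*Proof.* Take independent random sign vectors scaled to norm $h$. By Hoeffding's inequality, a given pair is at distance less than $h$ with probability at most $e^{-n_0/8}\le M^{-2}$. So a packing exists.

The law of the data under each $\mu_k$ has Kullback–Leibler divergence at most $h^2+1$ from one fixed law. By Fano's inequality, any guess of $k$ errs with average probability at least $1-(h^2+1+\log2)/\log M\ge\frac14$. If the $\mu_j$ nearest to the estimate is the wrong one, the loss is at least $h^2/4$. ∎

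Below, $f_0=0$, and unused rows and columns are filled with zeros.

**Part (b), and dependence on $B$.** Let $\lambda=1$, $\kappa=8M^4$ and $u_j=jf_j-(j-1)f_{j-1}$, so that $\|u_j\|^2\le4M^3$. Choose $c_j>0$ so that $c_j^2$ is the larger root of $z+\|u_j\|^2/z=\kappa$. Take the columns

$$x_j=(c_j,\ u_j/c_j)\in\mathbb R^{1+n_0},\qquad j=1,\dots,M .$$

They all have squared norm $\kappa$. As $c_j^2\ge\kappa/2$, we have $0\le\kappa-c_j^2=\|u_j\|^2/c_j^2\le1/M$.

Let $K_k=\sum_{j\le k}x_jx_j^T$, and let $\beta^k_j=c_j/k$ for $j\le k$, with the other entries zero. The $u_j$ telescope, so

$$\mu_k:=X\beta^k=\frac1kK_ke_1=\Big(\frac1k\sum_{j\le k}c_j^2,\ f_k\Big).$$

The first coordinate is within $1$ of $\kappa$, so Lemma 3 applies.

The bias of the $k$th fit at $\mu_k$ has norm $\|(I+K_k)^{-1}K_ke_1\|/k\le1$. The eigenvalues of $K_k$ other than the largest sum to at most

$$\operatorname{tr}K_k-e_1^TK_ke_1=\sum_{j\le k}\|u_j\|^2/c_j^2\le1 .$$

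Hence $\operatorname{tr}H_{k,1}^2\le\operatorname{tr}H_{k,1}\le2$, and $R_{k,1}\le3$. Taking $M=p$ proves (b).

By (6), $P_{k,1}\le\kappa+2\le9M^4$. So $\Delta\ge(\log M)/32-3$ whenever $e^7\le M\le p$, $9M^4\le B$ and $n_0<n$.

**Dependence on $L$.** Let $e^7\le M\le\min(p,L)$ and $n_0\le n$. Take $x_j=a^jf_j$ and a grid containing $\lambda_k=a^{2k-1}$ for $k\le M$. As $a\to\infty$,

$$K_k/\lambda_k=af_kf_k^T+O(1/a),$$

so $H_{k,\lambda_k}$ tends to the projection onto $f_k$. At $\mu=f_k$ we get $R_{k,\lambda_k}\to1$ and $P_{k,\lambda_k}\to0$. Lemma 3 gives $\Delta\ge(\log M)/32-1$.

**Part (a).** Choose $M$ as large as permitted in each construction. When no $M$ is permitted, use $\Delta\ge0$, which follows from $X=0$ and $\mu=0$. The lower bound follows because

$$\psi\le\min\{n,\log p,\log B\}+\min\{n,\log p,\log L\}.$$

The upper bound follows from Theorem 1 and the estimator $\tilde\mu=Y$, whose risk is $n$. ∎

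### C Proofs of Proposition 1 and Theorem 3

Fix $\lambda$, rescale $X$ so that $\lambda=1$, and drop $\lambda$ from the notation.

**Proof of Proposition 1.** Let $S$ have $i$ elements and hat matrix $H$. Put

$$u=(I-H)\mu,\qquad V=\|H\|_F^2,\qquad J=X_S^T(I-H)X_S=I-(I+X_S^TX_S)^{-1}.$$

The risk on $S$ is $\|u\|^2+V$. The matrices $J$ and $H$ have the same nonzero eigenvalues, so $\sum_jJ_{jj}^2\le\|J\|_F^2=V$.

By the Sherman–Morrison formula, deleting column $x_j$ changes $u$ by

$$\delta_j=\frac{(I-H)x_jx_j^Tu}{1-J_{jj}},\qquad\text{so that}\qquad\sum_{j\in S}(1-J_{jj})\delta_j=Hu .$$

Weighted deletion identities of this kind underlie volume sampling (Dereziński and Warmuth, 2018). We pass to uniform weights by completing the square:

$$\sum_j\big(\|u+\delta_j\|^2-\|u\|^2\big)=2u^THu+\sum_j\big(2J_{jj}u^T\delta_j+\|\delta_j\|^2\big)\ge-\sum_jJ_{jj}^2\|u\|^2\ge-V\|u\|^2 .$$

After a uniformly random deletion, the squared bias therefore has mean at least $(1-V/i)\|u\|^2$.

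For a positive definite matrix $A$ we have $(A_{-j,-j})^{-1}\preceq(A^{-1})_{-j,-j}$. So the analogue of $J$ for $S\setminus\{j\}$ dominates $J_{-j,-j}\succeq0$, and has at least as large a Frobenius norm. Since $\sum_j\|J_{-j,-j}\|_F^2\ge(i-2)V$, the variance after a uniformly random deletion has mean at least $(1-2/i)V$.

Given $\mathcal F_i$, the set $S_{i-1}$ is a uniformly random deletion from $S_i$. Also $V_i\le V_b$ for $i\le b$, by (2). So for $k<i\le b$,

$$\mathbb E(R_{i-1}\mid\mathcal F_i)\ge\Big(1-\frac{V_b+2}{k}\Big)R_i,\qquad\mathbb E(V_{i-1}\mid\mathcal F_i)\ge\Big(1-\frac2k\Big)V_i .$$

If a factor is negative, the corresponding claim is trivial. Otherwise iterate and use $(1-x)^{b-k}\ge1-(b-k)x$. ∎

**Proof of Theorem 3.** Fix $k$, with $2^m\le k<2^{m+1}$. For $0\le l\le m$ let

$$b_l=\min\{p,\ 2^{m-l}\lceil k/2^{m-l}\rceil\},$$

and let $b_l=k$ for $l>m$. This sequence is nonincreasing, and

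$$0\le b_l-k\le2^{-l}k,\qquad q(b_l)\le(m+2)2^{l+1}.$$

Thus $W_l=\mathbb E(R_k\mid\mathcal F_{b_l})$ is a nonnegative martingale with mean $\bar R_k$. For $l\ge2$, the second inequality of Proposition 1 and $V_k\le R_k$ give $V_{b_l}\le2W_l$.

Let $\tau$ be the first $l\ge2$ with $2^l\ge4(1+W_l)^2$. It is a bounded stopping time, since there are finitely many orderings. We have $(V_{b_\tau}+2)2^{-\tau}\le1/(2+2W_\tau)$, so the first inequality of Proposition 1 gives

$$R_{b_\tau}\le W_\tau\,\frac{2+2W_\tau}{1+2W_\tau}\le W_\tau+\tfrac12 .$$

By optional stopping, $\mathbb ER_{b_\tau}\le\bar R_k+\frac12$.

With $W^*=\sup_lW_l$ we have $2^\tau\le8(1+W^*)^2$. Doob's inequality gives $\mathbb P(1+W^*\ge x)\le(1+\bar R_k)/x$, and hence $\mathbb E\log(1+W^*)\le1+\log(1+\bar R_k)$. Therefore

$$\mathbb E\log q(b_\tau)\le\log(m+2)+2\log(1+\bar R_k)+C .$$

The index $b_\tau$ does not depend on $\varepsilon$. Apply Theorem 1 conditionally on the ordering, with the candidate $(b_\tau,\lambda)$, and take expectations. ∎

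### D Proof of Theorem 4

The upper bound follows from Theorems 1 and 3 and the estimator $Y$. For the lower bound take $\lambda=1$. The ordering is independent of $Y$, so observing it does not affect Lemma 3.

**Lemma 4.** *Let $T\in\mathbb R^{d\times p}$, $U\in\mathbb R^{n_0\times p}$ and*

$$X=\begin{pmatrix}\delta^{-2}T\\ \delta U\end{pmatrix},\qquad\mu=\begin{pmatrix}\delta^{-3}y+\theta\\ f\end{pmatrix}.$$

*If $T_S$ has rank $d$, then as $\delta\to0$ the risk of ridge regression on $S$ tends to $d+\|f-U_ST_S^+y\|^2$, uniformly over bounded $\theta$. Here $T_S^+=T_S^T(T_ST_S^T)^{-1}$.*

*Proof.* With $\Gamma=\operatorname{diag}(\delta^2I_d,I_{n_0})$,

$$\Gamma(I+X_SX_S^T)\Gamma=\begin{pmatrix}T_ST_S^T&\delta T_SU_S^T\\ \delta U_ST_S^T&I\end{pmatrix}+O(\delta^2).$$

Inverting, and multiplying by $\Gamma$ on both sides, gives

$$I-H=\begin{pmatrix}O(\delta^4)&O(\delta^3)\\ -\delta^3U_ST_S^++O(\delta^4)&I+O(\delta^2)\end{pmatrix}.$$

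So $(I-H)\mu\to(0,\ f-U_ST_S^+y)$ and $\|H\|_F^2\to d$. ∎

Both constructions below have a parameter $a$. We first choose $a$ large and then $\delta$ small. As there are finitely many subsets, the limits commute with averaging over the ordering.

**The term $\log\log p$.** Let $e^7\le M\le\sqrt{\log p}$ and $n_0<n$. Put $g=8M$, so that $g^{2M}\le p$. Take $d=1$, $y=1$ and $\theta=0$.

Give each column a type in $\{1,\dots,M\}$, so that exactly $\lfloor pg^{2-2i}\rfloor$ columns have type at least $i$. A column of type $i$ has $T_j=a^i$ and $U_j=a^if_i$. As $a\to\infty$, $U_ST_S^+y$ tends to $f_i$, where $i$ is the largest type in $S$.

Let $k_l=g^{2l-1}$ for $l\le M$. The set $S_{k_l}$ contains a type above $l$ with probability at most $1/g$. It contains no type at least $l$ with probability at most $e^{-g/2}\le1/g$. At $f=f_l$, the limit of $\bar R_{k_l}$ is therefore at most $1+(2/g)4h^2<2$. Lemma 3 gives

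$$\Delta_{\rm rand}\ge(\log M)/32-2.\tag{14}$$

**The term $\log r$.** Let $M\ge e^7$, $g=16M^5$ and $N=8M^2g$, and suppose $\min(p,r)\ge8MN=1024M^8$. Write $\mathbb R^d$ as an orthogonal sum of $M$ blocks of dimensions $d_i=N-(2i-1)g+1$. Then $d\le MN$, $d+2\le r$ and $d+n_0\le n$.

In block $i$ choose a vector $y_i$ and $N$ vectors $z_j$, such that any $d_i$ of these $N+1$ vectors are linearly independent. Let $y=\sum_iy_i$. We use three kinds of column.

- Each block has $N$ *strong* columns, with $T_j=az_j$ and $U_j=0$.
- Block $i$ has $\lfloor p/(2M)\rfloor$ *marker* columns, with $T_j=y_i$ and $U_j=f_i-f_{i-1}$.
- The remaining columns, at least $3p/8$ in number, are *weak*. They have $T_j=z_j/a$ and $U_j=0$, where any $d$ of these further vectors $z_j$ span $\mathbb R^d$.

Let $k_l=p-\lfloor2lgp/N\rfloor$ for $l\le M$. A set $S$ of size $k_l$ omits at most $p/(4M)$ columns. It therefore contains a marker from every block and at least $d$ weak columns. Thus $T_S$ has rank $d$, and the minimum-norm solution $b=T_S^+y$ of $T_Sb=y$ has $\|b\|^2\le M$. In particular, the weak columns contribute $O(1/a)$ to $T_Sb$.

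Let $t_i$ be the sum of the marker coefficients in block $i$, and let $O_i$ be the number of strong columns of that block omitted from $S$.

If $O_i\ge(2i-1)g$, fewer than $d_i$ strong columns remain. Some vector in the block is then orthogonal to all of them but not to $y_i$. Taking its inner product with $T_Sb=y$ shows that $t_i\to1$ as $a\to\infty$.

Otherwise the remaining strong columns span the block. Write $b=T_S^T\alpha$. For these columns $z_j^T\alpha=b_j/a\to0$, so $y_i^T\alpha\to0$ and $t_i\to0$. In summary,

$$U_ST_S^+y\ \longrightarrow\ \sum_{i=1}^M\mathbf 1\{O_i\ge(2i-1)g\}\,(f_i-f_{i-1}).\tag{15}$$

For $S=S_{k_l}$, each $O_i$ is hypergeometric, with mean in $(2lg-1,2lg]$ and variance at most $2Mg$. By Chebyshev's inequality, all the $O_i$ are within $g/2$ of their means except with probability at most $8M^2/g$. On that event the limit in (15) is $f_l$. Its squared distance from $f_l$ never exceeds $(2Mh)^2\le2M^3$. So at $f=f_l$ the limit of $\bar R_{k_l}$ is at most $d+16M^5/g=d+1$.

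Give $\theta$ the uniform prior on a cube so large that the Bayes risk for estimating it from $N(\theta,I_d)$ is at least $d-1$. Independently, take $l$ uniform on $\{1,\dots,M\}$. Choose $a$ and $\delta$ so that $\bar R_{k_l}\le d+2$ throughout the support of this prior. The Bayes risks of the two groups of coordinates add, so Lemma 3 gives

$$\Delta_{\rm rand}\ge d-1+(\log M)/32-(d+2)=(\log M)/32-3.\tag{16}$$

Take $M$ as large as permitted in (14) and (16), using $\Delta_{\rm rand}\ge0$ when no value is permitted. Since $\phi\le\min(n,\log\log p)+\log\min(p,r)$, the theorem follows. ∎

### E Proof of Theorem 5

**Part (a).** Condition on $Y$ and the ordering, and put $\varepsilon'=Y'-\mu$. Inequality (7) holds with

$$Z_a=2\varepsilon'^T(\hat\mu_a-\hat\mu_*)-\tfrac1{12}\|\hat\mu_a-\hat\mu_*\|^2 .$$

Here $\mathbb Ee^{Z_a/24}=1$. Summing over distinct fits shows that $\mathbb E[\max_{k,\lambda}\{Z_{k,\lambda}-\gamma\log(LN_\lambda)\}]_+\le C$.

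For the other branch of (5), fix $\lambda$ and write $m_k=\hat\mu_{k,\lambda}$, $P_k=\lambda\|\hat\beta^{k,\lambda}\|_1$ and $t_k=\|m_k\|^2$. The optimality conditions give $m_j^T(Y-m_j)=P_j$ and $\|X_{S_k}^T(Y-m_k)\|_\infty\le\lambda$. For $j\le k$ it follows that $|m_j^T(Y-m_k)|\le P_j$, and so $0\le m_j^T(m_k-m_j)\le2P_j$. Equivalently,

$$\|m_k-m_j\|^2\le t_k-t_j\le\|m_k-m_j\|^2+4P_j.\tag{17}$$

Form cells according to $\lfloor t_k\rfloor$, and represent each by an index $j$ that minimises $P_j$ within it. Put $d_j=\|m_j-\hat\mu_*\|$ and $s_j=1+d_j^2+P_j$. Let $\Omega$ be the maximum of $\varepsilon'^T(m_k-m_j)$ over the cell.

By the first inequality in (17), $\Omega$ is a $1$-Lipschitz function of $\varepsilon'$. The same inequality and the Sudakov–Fernique comparison with Brownian motion on an interval of length one give $\mathbb E\Omega\le1$. Within the cell,

$$Z_k\le\big\{2\varepsilon'^T(m_j-\hat\mu_*)-\tfrac1{24}d_j^2\big\}+2\Omega+\tfrac1{12}.$$

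Cauchy–Schwarz and Gaussian concentration now give, for $\gamma\ge384$,

$$\mathbb E\exp\Big[\frac1{192}\max_{k\in\text{cell}}\{Z_k-\gamma\log(1+P_k)\}\Big]\le Ce^{-cd_j^2}(1+P_j)^{-2}\le Cs_j^{-2}.$$

By the second inequality in (17), any two representatives satisfy $|t_j-t_{j'}|\le6(s_j+s_{j'}-2)$. This is (11), so $\sum_js_j^{-2}\le C$ as before. Summing over cells and over $\lambda$ gives the analogue of (12), and (7) completes the proof.

**Part (b).** Apply Lemma 3 with $M=p$. Take $\lambda=1$ and

$$\mu_k=(p^2,f_k),\qquad v_k=\mu_k/\|\mu_k\|,\qquad\omega_k=2-k/p,\qquad x_k=v_k/\omega_k .$$

Suppose $Y=\mu_k+\varepsilon$ with $\|\varepsilon\|\le p/(2h)$. We claim that the Lasso fit on $S_k$ is

$$m=\mu_k+(v_k^T\varepsilon-\omega_k)v_k .$$

This is a positive multiple of $x_k$, with residual $Y-m=\omega_kv_k+(I-v_kv_k^T)\varepsilon$. So $x_k^T(Y-m)=1$, and for $j<k$,

$$|v_j^T(Y-m)|\le\omega_k+\|v_j-v_k\|\,\|\varepsilon\|\le\omega_k+1/p\le\omega_j .$$

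These are the optimality conditions, which proves the claim.

The Lasso fit is a proximal map of $Y$, hence $1$-Lipschitz. Comparing with $\varepsilon=0$, its loss is always at most $(2+\|\varepsilon\|)^2$. As $n=O(\log p)$, the event $\|\varepsilon\|>p/(2h)$ contributes $o(1)$ to the risk. The risk is thus at most $1+\omega_k^2+o(1)\le6$ for large $p$.

For any Lasso fit $m$, the penalty equals $m^T(Y-m)\le\|Y\|^2/4$, which here has mean at most $p^4$. Lemma 3 supplies the lower bound.

**Part (c).** Generate the ordering by sorting independent exponential arrival times with rates $\rho_j$. Let $S(t)$ be the set of variables that have arrived by time $t$, and let $A(S)$ be the support of the solution on $S$. By uniqueness, an arrival changes the solution only if the new variable is active afterwards. The expected number of changes is therefore at most $\int_0^\infty I(t)\,dt$, where

$$I(t)=\sum_j\rho_je^{-\rho_jt}\,\mathbb P\{j\in A(S(t)\cup\{j\})\}=\mathbb E\sum_{j\in A(S(t))}\frac{\rho_j}{e^{\rho_jt}-1}.$$

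The second equality holds because $S(t)\cup\{j\}$ is independent of the arrival time of $j$.

Let $\rho=\min_j\rho_j$. The first expression shows that $I(t)\le1$. Since $x/(e^{xt}-1)$ decreases in $x$, the second shows that $I(t)\le s\rho/(e^{\rho t}-1)$. Using the first bound on $[0,1]$ and the second on $[1,\infty)$,

$$\mathbb EN_\lambda\le2-s\log(1-e^{-\rho})\le2+s\log(1+1/\rho).\qquad∎$$
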